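\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\Ev}{\mathcal E}
\newcommand{\ind}{\mathbb I}

\begin{document}

\begin{center}
{\large\bf Minimax Estimation of Selected Coefficients in Martingale\\ Regression without a Factor Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
We study the estimation of $m$ coefficients of a martingale regression with $n$ observations, $p\ge n$ predictors and $\norm{\beta}_1\le M$. Tsang and Dai (2020) obtain the rate $\sqrt{m/n}$ for a nonrandom set of $m=o(\sqrt n)$ coefficients, assuming a factor model whose idiosyncratic parts inside and outside the set are nearly uncorrelated. We replace this structure by a conditional small-ball condition and second-moment bounds. For $p\ge2n$ we determine the minimax rate for every $m$ and every signal-to-noise ratio, both for a fixed set and uniformly over selected sets. It is the rate of a normal means problem plus $M\sqrt{\log(ep/n)/n}$. In particular, for fixed $M$ and noise level, the rate $\sqrt{m/n}$ is attainable if and only if $\log(ep/n)=O(m)$. The upper bound uses predictable weights that attain the Gelfand width of the $\ell_1$ ball with failure probability $e^{-cn}$. The lower bound holds for a single coefficient, even without noise. We also obtain confidence regions of optimal radius that are valid in finite samples after any selection rule.
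\end{quotation}

\section{Introduction}

Suppose that we observe
\begin{align}
y_t=x_t^T\beta+\varepsilon_t,\quad t=1,\ldots,n, \label{model}
\end{align}
where $x_t\in\mathbb R^p$, $p\ge n$, and the errors are martingale differences. The predictors may depend on earlier responses, and the errors may be conditionally heteroskedastic. Given only that $\norm\beta_1\le M$, we want to estimate the subvector $\beta_J$ for a set $J$ of $m$ indices, and also subvectors chosen after looking at the data.

The main result of Tsang and Dai (2020), their Theorem 4, treats a nonrandom $J$ with $m^2/n\to0$. They assume $x_{tj}=\lambda_j^Tf_t+e_{tj}$ with pervasive factors, project the estimated factors out of the columns in $J$, and apply least squares. The resulting estimator $\tilde\beta^0_J$ has Euclidean error $O_p(\sqrt{m/n})$. They identify two obstacles to inference in \eqref{model}, and we use their terms to describe what is known.

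\paragraph{Spill-over effect:}
Predictors outside $J$ bias the estimate of $\beta_J$. Tsang and Dai remove the part of this bias that is carried by the factors. The rest is excluded by their Assumption C4, which makes the covariances between $e_{tj}$, $j\in J$, and each other idiosyncratic component $O(n^{-1/2})$ on average. If $e_{t1}$ and $e_{t2}$ are standardized with correlation $1/2$, $J=\{1\}$ and $\beta=(0,1,0,\ldots,0)^T$, then the estimate of $\beta_1=0$ tends to $1/2$ even when the factors are known.

General correlation can be handled by the debiasing methods of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Under an $\ell_1$ bound, Armstrong et al.\ (2020) obtain the rate $n^{-1/2}+M\sqrt{\log p/n}$ for one coefficient. These methods compute weights from the whole design matrix and condition on it, which is not justified when $\varepsilon_t$ affects later predictors. Mikusheva and S{\o}lvsten (2023) show that such feedback can even make least squares inconsistent. Deshpande et al.\ (2018, 2023) use predictable weights instead. Their high-dimensional theory needs $o(\sqrt n/\log p)$ nonzero coefficients and $\ell_1$ control of the inverse covariance matrix. Adamek et al.\ (2023) assume weak sparsity of $\beta$ and of the nodewise regressions. Lahiry and Tieplova (2026) allow a dense $\beta$, with independent Gaussian autoregressive columns that are independent of the errors.

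\paragraph{Selection effect:}
A bound for a fixed set does not apply to a set $\hat J$ chosen from the data. Following Berk et al.\ (2013), one can ask for a bound that holds for all candidate sets at once. Kuchibhotla et al.\ (2018) prove such bounds for dependent observations. Their target is the best linear predictor within each submodel, which differs from $\beta_{\hat J}$ by the spill-over. For $\Delta\in\mathbb R^J$ and $1\le k\le m$ we use the loss
\[
\norm{\Delta}_{(k)}=\max\{\norm{\Delta_S}:S\subset J,\ |S|\le k\},
\]
where $\norm\cdot$ is the Euclidean norm. The choice $k=m$ gives the problem of Tsang and Dai. The choice $J=\{1,\ldots,p\}$ covers every rule that selects at most $k$ variables.

\medskip
In this paper we find the joint cost of the two effects. Let $\sigma^2$ bound the average error variance, put $\ell=\log(ep/n)$ and $H(i)=i\log(em/i)$, and define
\begin{align}
\rho=\max_{1\le i\le k}\min\Big\{\sigma\sqrt{\frac{H(i)}{n}},\ \frac M{\sqrt i}\Big\}+M\sqrt{\frac{\ell}{n}}. \label{rate}
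\end{align}
We prove that $\rho$ is the minimax rate for all $k,m,M$ and $\sigma$ whenever $p\ge2n$ and $\ell\le n$. The upper bound needs only $p\ge n$. We assume no factor model, stationarity, mixing or sparse inverse covariance, and the errors need two moments. For $k=m\le M\sqrt n/\sigma$ the rate is
\begin{align}
\sigma\sqrt{m/n}+M\sqrt{\log(ep/n)/n}. \label{simple}
\end{align}
Thus spill-over is paid for once, however many coefficients are estimated, and it involves no logarithm when $p=O(n)$.

Section 2 gives the assumptions, the weights and the estimator. Section 3 constructs confidence regions. Section 4 states the lower bound and compares the results with earlier work. Section 5 contains concluding remarks, and all proofs are in the Appendix.

\section{Weight generation and $\beta_J$ estimation}

\subsection{Weight generation}

Let $\F_0\subset\cdots\subset\F_{n+1}$ be $\sigma$-fields. Fix $K\ge1$, and put
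\[
L=\sqrt{n/\ell},\qquad \gamma_t=\max_{j\le p}E\big(x_{tj}^2\ind_{\{|x_{tj}|>L\}}\mid\F_{t-1}\big).
\]

\noindent\textbf{Assumption A} (Model)
\begin{itemize}
\item[A1.] $x_t$ is $\F_t$-measurable, $\varepsilon_t$ is $\F_{t+1}$-measurable, $E(\varepsilon_t\mid\F_t)=0$, and $n^{-1}\sum_tE\varepsilon_t^2\le\sigma^2$.
\item[A2.] $p\ge n\ge2$ and $\ell\le n$.
\item[A3.] $\norm\beta_1\le M$.
\end{itemize}

\noindent\textbf{Assumption B} (Predictors)
\begin{itemize}
\item[B1.] Almost surely, $P(|v^Tx_t|\ge\norm v/K\mid\F_{t-1})\ge1/K$ for all $v\in\mathbb R^p$ and $t\le n$.
\item[B2.] $\max_j\sum_tx_{tj}^2\le K^2n$.
\item[B3.] $\sum_t\gamma_t\le K^2n$.
\end{itemize}

We do not require B2 and B3 to hold surely, and we write $\Ev$ for the event that both hold. Condition B1 is a conditional form of the small-ball condition of Mendelson (2015); see also Simchowitz et al.\ (2018). Condition B2 is the usual normalization of the columns, and B3 is a weak Lindeberg-type condition.

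\paragraph{Example 1:}
Let $x_t=h_t+D_t\eta_t$, where $h_t$ and $D_t$ are $\F_{t-1}$-measurable and the eigenvalues of $D_tD_t^T$ are bounded away from zero. Let the entries of $\eta_t$ be independent of each other and of $\F_{t-1}$, with mean 0, variance 1 and bounded fourth moments. Then B1 follows from the Paley--Zygmund inequality. This form allows any number of dynamic factors of any strength, correlated idiosyncratic components, and the predictor $y_{t-1}$ under GARCH errors. Condition B3 holds if the conditional second moments of the $x_{tj}$ are at most $K^2$. Since $E\gamma_t\le E\norm{x_t}_\infty^4/L^2$, it also holds with probability tending to one if $\max_tE\norm{x_t}_\infty^4=o(n/\ell)$.

\paragraph{Example 2:}
Let $x_t$ stack $d$ consecutive values of a vector autoregression of fixed order $d$, with coefficient matrices of bounded operator norm and innovations $D_t\eta_t$ as above. Then $v^Tx_t$ is an $\F_{t-d}$-measurable term plus $\sum_{i=0}^{d-1}b_i^TD_{t-i}\eta_{t-i}$, where the $b_i$ are nonrandom and $\sum_i\norm{b_i}\ge c\norm v$ for a constant $c>0$. Each summand is conditionally centred with bounded kurtosis. For small $c$, it therefore has a prescribed sign and size at least $c\norm{b_i}$ with conditional probability at least $c$. Prescribing the sign of the first term shows that the subsample $t=d,2d,\ldots$ satisfies B1. Our results apply to that subsample.

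\medskip
To estimate $a^T\beta$ for a unit vector $a$, we use $\hat\theta(a)=\sum_tw_t(a)y_t$, where $w_t(a)$ depends only on $x_1,\ldots,x_t$. By \eqref{model} and A3,
\begin{align}
|\hat\theta(a)-a^T\beta|\le\Big|\sum_tw_t(a)\varepsilon_t\Big|+M\mu(a),\qquad
\mu(a)=\Big\lVert a-\sum_tw_t(a)x_t\Big\rVert_\infty. \label{decomp}
\end{align}
The sum $\sum_tw_t(a)\varepsilon_t$ is a martingale, and the imbalance $\mu(a)$ is observed.

Algorithm 1 makes $\mu(a)$ small. Let $\bar x_t$ be $x_t$ with each entry clipped to $[-L,L]$, and set
\[
I=\lceil\log_2n\rceil,\qquad N_i=\Big\lfloor\frac n{8Ki(i+1)}\Big\rfloor,\qquad
\tau_i=\frac{(8K)^4i^3}{L},\qquad \lambda=\frac1{4KL}.
\]
In Sections 2 and 3 we assume $n\ge8KI(I+1)$, so that $N_I\ge1$. The letter $C$ denotes constants that depend only on $K$.

\begin{algorithm}[ht]
\caption{$w(a)$ generation}
\textbf{INPUT}: $x_1,\ldots,x_n$, read once and in order; a unit vector $a$.

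\textbf{Step 1}: Set $a_1=a$. Every weight not assigned below is zero. Stop if the data run out.

\textbf{Step 2}: For phases $i=1,\ldots,I$:
\begin{enumerate}
\item[2.1] Set $\omega_j^+=\omega_j^-=1$ for $j=1,\ldots,p$.
\item[2.2] Put $v=(\omega^+-\omega^-)/\sum_j(\omega_j^++\omega_j^-)$ and read the next $x_t$. Accept $t$ if
\[K|v^T\bar x_t|\ge\norm v-\tau_i/2.\]
\item[2.3] If $t$ is accepted, let $s_t=\operatorname{sign}(v^T\bar x_t)$, with $\operatorname{sign}(0)=1$, and set
\[
w_t=2^{1-i}Ks_t/N_i,\qquad g_t=a_i-Ks_t\bar x_t,\qquad \omega_j^\pm\leftarrow\omega_j^\pm(1\pm\lambda g_{tj}).
\]
\item[2.4] Repeat 2.2 and 2.3 until $N_i$ times have been accepted in this phase. Let $G_i$ be the average of their $g_t$. Put $R_{ij}=\operatorname{sign}(G_{ij})(|G_{ij}|-\tau_i)_+$ and $a_{i+1}=2R_i/\max(1,2\norm{R_i})$.
\end{enumerate}
\textbf{OUTPUT}: $w_t(a)=w_t$, $t=1,\ldots,n$.
\end{algorithm}

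The algorithm takes $O(np)$ operations, and its parts have well-known sources. Choosing signs by an exponential potential goes back to Spencer (1977). The multiplicative update is that of Cesa-Bianchi et al.\ (2007), used here as in Blackwell approachability (Abernethy et al., 2011). Truncating a residual and starting again is the device of Lyubarskii and Vershynin (2010), and using fresh observations at each stage recalls Gross (2011).

The usual bound from an exponential potential is of order $\sqrt{\log p/n}$. Here each phase may leave some coordinates above its threshold, provided that the excess has Euclidean norm at most $1/2$, and the next phase cancels that excess. Phases are measured in accepted observations, so on $\Ev$ the algorithm can fail only if too few are accepted in the whole sample.

\begin{theorem}
Under A1 and A2, $w_t(a)$ is $\F_t$-measurable and $|w_t(a)|\le\bar w:=48K^2/n$. If B1 also holds, then for every nonrandom unit vector $a$,
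\[
P\Big(\Ev\cap\big\{\mu(a)>C\sqrt{\ell/n}\big\}\Big)\le e^{-n/(8K)}.
\]
\end{theorem}

\subsection{$\beta_J$ estimation}

Theorem 1 lets us treat exponentially many directions with no increase in the imbalance. For $i\le m$, let $\A(J,i)$ be the union, over $S\subset J$ with $|S|=i$, of $1/2$-nets of the unit spheres of $\mathbb R^S$, each with at most $5^i$ points. We regard $\mathbb R^S$ and $\mathbb R^J$ as subspaces of $\mathbb R^p$. Then
\begin{align}
|\A(J,i)|\le\binom mi5^i\le e^{3H(i)},\qquad \norm\Delta_{(i)}\le2\max_{a\in\A(J,i)}|a^T\Delta|. \label{net}
\end{align}
Algorithm 2 fits one vector to the estimates $\hat\theta(a)$ by linear programming, as in the polyhedral estimates of Juditsky and Nemirovski (2020).

\begin{algorithm}[ht]
\caption{$\beta_J$ estimation}
\textbf{INPUT}: the data, $J$, $k$, $M$, $\sigma$.

\textbf{Step 1}: Let $k_*$ be the largest $i\in\{1,\ldots,k\}$ such that $H(i)\le n/(48K)$ and $\sigma\sqrt{H(i)/n}\le M/\sqrt i$. If there is none, set $k_*=0$, output $\hat\beta_J=0$ and stop.

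\textbf{Step 2}: Compute $\hat\theta(a)$ by Algorithm 1 for each $a\in\A=\A(J,k_*)$.

\textbf{OUTPUT}: a minimizer $\hat\beta_J$ of $\max_{a\in\A}|a^Tb-\hat\theta(a)|$ over $b\in\mathbb R^J$ with $\norm b_1\le M$.
\end{algorithm}

\begin{theorem}
Under A1--A3 and B1, for every nonrandom $J$ of size $m$, every $1\le k\le m$, and all $M>0$ and $\sigma\ge0$,
\[
E\big(\norm{\hat\beta_J-\beta_J}_{(k)}\,\ind_\Ev\big)\le C\rho.
\]
\end{theorem}

Assumption B and the hypotheses of Tsang and Dai are not nested, because they do not impose B1. One estimator can nevertheless have both guarantees. Given any estimator $\tilde\beta_J$, let $\check\beta_J$ minimize $\norm{b-\tilde\beta_J}+4F(b)$ over $b\in\mathbb R^J$, where
\[
F(b)=\max_{a\in\A(J,m)}\big(|a^Tb-\hat\theta(a)|-M\mu(a)\big)_+.
\]

\begin{corollary}
Under Assumption A alone,
\[
\norm{\check\beta_J-\beta_J}\le2\norm{\tilde\beta_J-\beta_J}+O_p(\sigma\sqrt{m/n}).
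\]
If also B1 holds, $P(\Ev)\to1$ and $m\le n/(48K)$, then, whatever $\tilde\beta_J$ is,
\[
\norm{\check\beta_J-\beta_J}=O_p(\sigma\sqrt{m/n}+M\sqrt{\ell/n}).
\]
\end{corollary}

With $\tilde\beta_J=\tilde\beta_J^0$, the estimator $\check\beta_J$ keeps the rate $\sqrt{m/n}$ in every model satisfying Assumption A to which their Theorem 4 applies. It has the rate \eqref{simple} under Assumption B, where their estimator may be inconsistent.

Algorithm 2 may use exponentially many directions. When $M$ and $\sigma$ are constants, a number polynomial in $p$ suffices for \eqref{simple}, and neither constant has to be known.

\begin{corollary}
Assume A1--A3 and B1, with $M$ and $\sigma$ fixed, $\log p=o(n)$ and $P(\Ev)\to1$. Divide $J$ into $\lceil m/\lceil\ell\rceil\rceil$ groups $S$ of size at most $\lceil\ell\rceil$. Estimate each $\beta_S$ by minimizing $\max_{a\in\A(S,|S|)}|a^Tb-\hat\theta(a)|$ over $b\in\mathbb R^S$. The resulting estimate of $\beta_J$ has Euclidean error $O_p(\sqrt{(m+\ell)/n})$.
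\end{corollary}

\section{Confidence regions for selected coefficients}

Since the imbalance is observed, it can be included in the radius of a confidence region, as in the bias-aware intervals of Armstrong et al.\ (2020). In the notation of Algorithm 2, put $\bar\mu=\max_{a\in\A}\mu(a)$ and $b_*=2Mk_*^{-1/2}\ind_{\{k_*<k\}}$. For $0<\alpha<1$ define
\[
\hat r=4\bar w\sigma\sqrt{8n\alpha^{-1}\log(4|\A|/\alpha)}+4M\bar\mu+b_*.
\]
If $k_*=0$, put $\hat r=M$.

\begin{theorem}
Under Assumption A alone, every random set $\hat J\subset J$ with $|\hat J|\le k$ satisfies
\[
P\big(\norm{\hat\beta_{\hat J}-\beta_{\hat J}}\le\hat r\big)\ge P\big(\norm{\hat\beta_J-\beta_J}_{(k)}\le\hat r\big)\ge1-\alpha,
\]
where $\hat\beta_{\hat J}$ is the subvector of $\hat\beta_J$. If B1 also holds, then $P(\Ev\cap\{\hat r>C_\alpha\rho\})\le e^{-n/(16K)}$, where $C_\alpha$ depends only on $K$ and $\alpha$.
\end{theorem}

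For $J=\{1,\ldots,p\}$ and $k=1$, the intervals $\hat\beta_j\pm\hat r$ cover all $p$ coefficients simultaneously, so any selection of them may be reported. A wrong choice of $K$ can lengthen the intervals but cannot invalidate them.

\section{Optimality}

\subsection{Lower bound}

\begin{theorem}
There are absolute constants $c,K_0>0$ with the following property. Suppose that $K\ge K_0$, $n\ge2$, $p\ge2n$ and $\ell\le n$. For all $J$, $k\le m$, $M>0$, $\sigma\ge0$ and every estimator $\tilde\beta_J$, there is a model satisfying A1--A3, B1 and $P(\Ev)\ge1-e^{-n}$ under which
\[
P\big(\norm{\tilde\beta_J-\beta_J}_{(k)}\ge c\rho\big)\ge1/10.
\]
Its errors are i.i.d.\ $N(0,\sigma^2)$ and independent of the predictors.
\end{theorem}

Theorems 2 and 4 show that $\rho$ is the minimax rate. They also show that the radius in Theorem 3 has optimal order for $\alpha<1/10$: any radius with the same simultaneous coverage is at least $c\rho$ with probability at least $1/10-\alpha$ in some model. Table 1 lists special cases. The second row follows by taking $i$ near $\sqrt{n/\log(em/\sqrt n)}$, where the increasing and decreasing terms in \eqref{rate} have the same order.

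\begin{table}[ht]
\centering
\caption{Minimax rates when $M$ and $\sigma$ are positive constants.}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}
\hline
Target & Rate\\ \hline
Fixed set, $m\le\sqrt n$ & $\sqrt{\{m+\log(ep/n)\}/n}$\\
Fixed set, $m>\sqrt n$ & $\{\log(em/\sqrt n)/n\}^{1/4}+\sqrt{\log(ep/n)/n}$\\
All sets of size $k\le\sqrt{n/\log(ep)}$ & $\sqrt{k\log p/n}$\\ \hline
\end{tabular}
\end{table}

\subsection{Comparison with existing results}

For fixed $M$ and $\sigma$, the rate $\sqrt{m/n}$ of Tsang and Dai is attainable under Assumption B exactly when $\log(ep/n)=O(m)$. This includes every $m$ when $p=O(n)$, and every $m\ge\log p$.

For one coefficient, \eqref{simple} replaces $\log p$ in the bound of Armstrong et al.\ (2020) by $\log(ep/n)$, and it allows feedback. For a group, adding coordinatewise bounds gives $\sqrt{m\log p/n}$, which is also the rate van de Geer (2014) obtains for $\ell_1$-penalized estimators in sparse models. In \eqref{simple} the logarithm is added to $m$ and does not multiply it. For $k=m$, the first term of \eqref{rate} is the normal means rate of Donoho and Johnstone (1994). Raskutti et al.\ (2011) study the case $m=p$ for fixed designs.

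The quantity $\sqrt{\ell/n}$ is the order of the Gelfand width of the $\ell_1$ ball (Kashin, 1977; Garnaev and Gluskin, 1984). The classical arguments have the whole matrix available. Bansal and Spencer (2020) remove the logarithm in sequential balancing for $n$ independent uniform sign vectors in dimension $n$. Theorem 1 concerns real weights and an arbitrary target $a$, and it allows dependent rows with unknown, changing laws.

Cai and Guo (2017) prove lower bounds for one coefficient with independent Gaussian rows. Their chi-square argument hides fewer than $\sqrt p$ small coefficients in the noise, so its bound vanishes with $\sigma$. The term $M\sqrt{\ell/n}$ in Theorem 4 does not involve $\sigma$. Our proof shows that, with dependent rows, estimating one coefficient is as hard as recovering a whole vector from $n$ noiseless Gaussian measurements.

\section{Concluding Remarks}

Under Assumption B, correlation among the predictors and feedback from the errors together add $M\sqrt{\log(ep/n)/n}$ to the rate of a normal means problem. No factors or inverse covariance matrices have to be estimated to achieve this.

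The results have some limits. The algorithms need a value of $K$, and their constants were chosen for short proofs and are too large for practical use. Example 2 covers a fixed number of lags of each series. The coverage in Theorem 3 is simultaneous, and we do not prove the conditional coverage that Tsang and Dai seek by hybrid resampling. Finally, the design that gives the second term in Theorem 4 has dependent rows, and the theorem makes no claim about that term for the smaller class of independent Gaussian rows.

\section{Appendix}

We first prove the upper bounds.

\begin{lemma}
If B2 holds and phase $i$ of Algorithm 1 is completed, then $\norm{R_i}\le1/2$.
\end{lemma}

\begin{proof}[Proof of Lemma 1]
Write $N=N_i$ and $\tau=\tau_i$, and let $t$ run over the accepted times of the phase. Since $\norm{a_i}\le1$ and $L\ge1$, we have $|g_{tj}|\le1+KL\le2KL$. Thus $|\lambda g_{tj}|\le1/2$, and the $\omega_j^\pm$ stay positive. Each update multiplies $W=\sum_j(\omega_j^++\omega_j^-)$ by $1+\lambda v^Tg_t$, and the acceptance rule gives
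\[
v^Tg_t\le\norm v-K|v^T\bar x_t|\le\tau/2.
\]
Hence $W\le2p\,e^{\lambda N\tau/2}$ at the end of the phase.

By B2, $\lambda^2\sum_tg_{tj}^2\le\lambda^2(2n+2K^4n)\le K^2\ell/4$. Since $1+z\ge e^{z-z^2}$ for $|z|\le1/2$, the final values satisfy
\[
\omega_j^++\omega_j^-\ge\exp(\lambda N|G_{ij}|-K^2\ell/4).
\]
Using $z_+^2\le e^z$, we obtain
\[
\norm{R_i}^2\le\frac1{(\lambda N)^2}\sum_je^{\lambda N(|G_{ij}|-\tau)}
\le\frac{2p}{(\lambda N)^2}\exp\Big(\frac{K^2\ell}4-\frac{\lambda N\tau}2\Big).
\]
Now $N\ge n/\{16Ki(i+1)\}\ge n/(32Ki^2)$, so
\[
\lambda N\ge\frac{\sqrt{n\ell}}{128K^2i^2},\qquad \frac{\lambda N\tau}2\ge16K^2\ell i.
\]
Also $2p/n\le e^\ell$. With $z=K^2\ell i\ge1$, it follows that
\[
\norm{R_i}^2\le2^{14}K^4i^4\exp(\ell+K^2\ell/4-16z)\le2^{14}z^4e^{-14z}\le(2/e)^{14}<1/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 1]
The weight $w_t$ is a function of $x_1,\ldots,x_t$. In phase $i$,
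\[
|w_t|\le16K^2\,2^{1-i}i(i+1)/n\le48K^2/n.
\]

Suppose that B2 holds and all phases are completed. By Lemma 1, $a_{i+1}=2R_i$. The definition of $G_i$ then gives
\[
2^{1-i}a_i-2^{-i}a_{i+1}-\sum_{t\text{ in phase }i}w_t\bar x_t=2^{1-i}(G_i-R_i),\qquad\norm{G_i-R_i}_\infty\le\tau_i.
\]
Sum over $i$, and use $|x_{tj}-\bar x_{tj}|\le x_{tj}^2/L$ and B2, to get
\[
\mu(a)\le\sum_{i\ge1}2^{1-i}\tau_i+2^{-I}+\bar wK^2n/L\le C/L=C\sqrt{\ell/n}.
\]

It remains to bound the probability that $\Ev$ occurs and some phase is not completed. Let $U_t=1$ if $t$ is accepted or all phases end before $t$, and let $U_t=0$ otherwise. Put $q_t=E(U_t\mid\F_{t-1})$. While the algorithm is running, the phase $i$ and the vector $v$ used at time $t$ are $\F_{t-1}$-measurable, and $\norm v_1\le1$. Hence
\[
E\big(|v^T(x_t-\bar x_t)|\mid\F_{t-1}\big)\le\gamma_t/L.
\]
The time $t$ is accepted if $|v^Tx_t|\ge\norm v/K$ and $|v^T(x_t-\bar x_t)|\le\tau_i/(2K)$. By B1 and Markov's inequality,
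\[
q_t\ge\frac1K-\frac{2K\gamma_t}{L\tau_1}\ge\frac1K-\frac{\gamma_t}{2K^3}.
\]
This also holds after the last phase, when $q_t=1$. So $\sum_tq_t\ge n/(2K)$ on $\Ev$.

If some phase is not completed, then $\sum_tU_t\le\sum_iN_i\le n/(8K)$. On $\Ev$ this implies $\sum_t(q_t/2-U_t)\ge n/(8K)$. But $E(e^{-U_t}\mid\F_{t-1})=1-(1-e^{-1})q_t\le e^{-q_t/2}$, so $E\exp\{\sum_t(q_t/2-U_t)\}\le1$. Markov's inequality completes the proof.
\end{proof}

The next lemma is a standard self-normalized bound; see Bercu and Touati (2008). For a finite nonrandom set $\A$ of unit vectors, put
\[
\xi=\max_{a\in\A}\Big|\sum_tw_t(a)\varepsilon_t\Big|,\qquad V=\sum_t\{\varepsilon_t^2+E(\varepsilon_t^2\mid\F_t)\}.
\]
By A1, $EV\le2n\sigma^2$.

\begin{lemma}
Under A1 and A2, $E\exp(\eta\xi-\eta^2\bar w^2V/2)\le2|\A|$ for every $\eta>0$. Consequently $E\xi\le2\bar w\sigma\sqrt{n\log(2|\A|)}$, and
\[
P\Big(\xi>\bar w\sigma\sqrt{8n\alpha^{-1}\log(4|\A|/\alpha)}\Big)\le\alpha.
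\]
\end{lemma}

\begin{proof}[Proof of Lemma 2]
For all real $z$, $e^{z-z^2/2}\le1+z+z^2/2$. Fix $a$ and a sign, and take $z_t=\pm\eta w_t(a)\varepsilon_t$. Then
\[
E(e^{z_t-z_t^2/2}\mid\F_t)\le\exp\{E(z_t^2\mid\F_t)/2\}.
\]
Iterating and using $|w_t|\le\bar w$ gives $E\exp(\sum_tz_t-\eta^2\bar w^2V/2)\le1$. Summing over $a$ and both signs proves the first claim.

Jensen's inequality gives $E\xi\le\log(2|\A|)/\eta+\eta\bar w^2n\sigma^2$, and we optimize over $\eta$. For the last claim we may assume $\sigma>0$. Put $V_0=4n\sigma^2/\alpha$. Then $P(V>V_0)\le\alpha/2$, and the first claim with $\eta=z/(\bar w^2V_0)$ gives
\[
P(\xi>z,\ V\le V_0)\le2|\A|\exp\{-z^2/(2\bar w^2V_0)\}.
\]
The right side equals $\alpha/2$ at the stated threshold.
\end{proof}

\begin{proof}[Proof of Theorems 2 and 3]
We first show that
\begin{align}
k_*<k\quad\text{implies}\quad M/\sqrt{k_*+1}\le C\rho. \label{next}
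\end{align}
The integer $i=k_*+1$ violates a condition in Step 1 of Algorithm 2. If it violates the second, then $M/\sqrt i\le\rho$ by \eqref{rate}. Otherwise $i\log(ep/i)\ge H(i)>n/(48K)$, so $z=n/i$ satisfies
\[
\frac z{48K}<\ell+\log z\le\ell+\frac z{96K}+\log(96K).
\]
Thus $z\le C\ell$ and $M/\sqrt i\le CM\sqrt{\ell/n}$. This proves \eqref{next}. If $k_*=0$, the error is at most $M\le C\rho$, and both theorems follow.

Let $k_*\ge1$ and $\Delta=\hat\beta_J-\beta_J$. The vector $\beta_J$ is feasible in Algorithm 2, so \eqref{decomp} gives $\max_{a\in\A}|a^T\Delta|\le2(\xi+M\bar\mu)$. Since $\norm\Delta_1\le2M$, each entry of $\Delta$ outside its $k_*$ largest is at most $2M/k_*$ in absolute value. These entries have Euclidean norm at most $2M/\sqrt{k_*}$. By \eqref{net},
\begin{align}
\norm\Delta_{(k)}\le4\xi+4M\bar\mu+b_*. \label{basic}
\end{align}
Together with Lemma 2, this proves the coverage statement of Theorem 3.

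Now assume B1. We have $b_*\le C\rho$ by \eqref{next}. We have $\log(2|\A|)\le4H(k_*)$, and $\sigma\sqrt{H(k_*)/n}\le\rho$ by the second condition in Step 1. Hence $E\xi\le C\rho$, and the first term of $\hat r$ is at most $C_\alpha\rho$. The first condition in Step 1 gives $|\A|\le e^{n/(16K)}$, so Theorem 1 yields
\[
P\big(\Ev\cap\{\bar\mu>C\sqrt{\ell/n}\}\big)\le e^{-n/(16K)}.
\]
This proves the bound on $\hat r$. The exceptional event contributes at most $2Me^{-n/(16K)}\le CM/\sqrt n\le C\rho$ to the expectation in Theorem 2, which now follows from \eqref{basic}.
\end{proof}

\begin{proof}[Proof of Corollary 1]
Define $\xi$ and $\bar\mu$ with $\A=\A(J,m)$, and put $D=\norm{\check\beta_J-\beta_J}$. By \eqref{decomp}, $F(\beta_J)\le\xi$. Therefore
\[
\norm{\check\beta_J-\tilde\beta_J}+4F(\check\beta_J)\le\norm{\beta_J-\tilde\beta_J}+4\xi.
\]
The triangle inequality gives both $D\le2\norm{\tilde\beta_J-\beta_J}+4\xi$ and $4F(\check\beta_J)\le D+4\xi$. By \eqref{decomp} and \eqref{net}, $F(\check\beta_J)\ge D/2-\xi-2M\bar\mu$. Hence $D\le8\xi+8M\bar\mu$ as well. Since $|\A|\le5^m$, Lemma 2 gives $\xi=O_p(\sigma\sqrt{m/n})$. Under the additional conditions, Theorem 1 and a union bound give $\bar\mu=O_p(\sqrt{\ell/n})$.
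\end{proof}

\begin{proof}[Proof of Corollary 2]
At most $p\,5^{\lceil\ell\rceil}=e^{o(n)}$ directions are used, so their largest imbalance $\bar\mu$ is $O_p(\sqrt{\ell/n})$. The error in group $S$ is at most $4\xi_S+4M\bar\mu$, where $\xi_S$ is $\xi$ for the set $\A(S,|S|)$. Take $\eta=\sqrt{n\ell}$ and put
\[
\zeta_S=\eta\xi_S-\eta^2\bar w^2V/2-\log(2\cdot5^{\lceil\ell\rceil}).
\]
Lemma 2 gives $E(\zeta_S)_+^2\le Ee^{\zeta_S}\le1$. Also $\xi_S\le C\sqrt{\ell/n}\,\{1+V/n+(\zeta_S)_+\}$ and $V/n=O_p(1)$. Summing the squared errors over at most $m/\ell+1$ groups gives $O_p((m+\ell)/n)$.
\end{proof}

For the lower bound we need a distribution on a small $\ell_1$ ball that is spread out at every scale. From now on, $n\ge2$, $p\ge2n$ and $\ell\le n$.

\begin{lemma}
There is a probability measure $\nu$ on $\{u\in\mathbb R^{p-1}:\norm u\le1,\ \norm u_1\le5L\}$ that gives every ball of radius $r>0$ mass at most $(8r)^{3n/2}$.
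\end{lemma}

\begin{proof}[Proof of Lemma 3]
If $\ell\le10$, take the uniform law on the unit ball of the first $2n-1$ coordinates. Then $\norm u_1\le\sqrt{2n}\le5L$, and a ball of radius $r$ has mass at most $\min(1,r)^{2n-1}\le r^{3n/2}$.

Let $\ell>10$. Put $s=\lceil9n/\ell\rceil\le10n/\ell\le n$. Take $s$ disjoint blocks of $q=\lfloor(p-1)/s\rfloor$ coordinates, and note that $q\ge p/n-1\ge e^\ell/(2e)$. Consider the $q^s$ unit vectors that have one entry $s^{-1/2}$ in each block and zeros elsewhere. At most $2^sq^{s/2}$ of them differ from a given one in fewer than $s/2$ blocks. Greedy selection gives a set $\mathcal C$ with mutual distances at least 1 and
\[
\log|\mathcal C|\ge s\log(\sqrt q/2)\ge s\ell/4\ge n\log8.
\]
Let $\nu$ be the law of $u=\frac34\sum_{i\ge0}4^{-i}c_i$, where the $c_i$ are independent and uniform on $\mathcal C$. Then $\norm u\le1$ and $\norm u_1\le\sqrt s\le5L$.

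Two sequences that first differ at index $i$ give points at distance at least $\frac34\,4^{-i}(1-\frac23)=4^{-i-1}$. For $r<1/2$, let $i\ge0$ be the largest integer with $2r<4^{-i}$. All sequences whose points lie in a given ball of radius $r$ share $c_0,\ldots,c_{i-1}$. The ball therefore has mass at most $8^{-ni}=(4^{-i})^{3n/2}\le(8r)^{3n/2}$. For $r\ge1/2$ the claim is trivial.
\end{proof}

The next proof uses the energy method that Kaufman (1968) introduced for projections of fractal measures.

\begin{lemma}
Let $u\sim\nu$, and let $Z$ be an independent $n\times(p-1)$ matrix of independent standard normal variables. There is an absolute constant $r_0\in(0,1)$ such that every function $\hat u$ of $(Z,Zu)$ satisfies $P(\norm{\hat u-u}\le r_0)\le1/20$.
\end{lemma}

\begin{proof}[Proof of Lemma 4]
Let $r=10^{-11}$. Partition $\mathbb R^n$ into dyadic cubes of side $\delta\le1$, and let $\mathcal Q$ consist of those that meet the centred ball of radius $7\sqrt n$. They lie in the ball of radius $8\sqrt n$, so $|\mathcal Q|\delta^n\le(8\sqrt{2\pi e})^n\le34^n$.

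Suppose first that $\hat u=\hat u(Z,Q)$ depends on $Zu$ only through the cube $Q$ containing it. Put $\nu_Q=\nu\{u:Zu\in Q,\ \norm{u-\hat u(Z,Q)}\le r\}$. Since $E\norm{Zu}^2\le n$,
\[
P(\norm{\hat u-u}\le r)\le\frac1{49}+E\sum_{Q\in\mathcal Q}\nu_Q.
\]
Let $u'$ be an independent copy of $u$ and $D=\norm{u-u'}$, which is positive almost surely. Given $u$ and $u'$, the entries of $Z(u-u')$ are independent $N(0,D^2)$, and each lies in $[-\delta,\delta]$ with probability at most $\delta/D$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Big(E\sum_{Q\in\mathcal Q}\nu_Q\Big)^2&\le|\mathcal Q|\,E\sum_{Q\in\mathcal Q}\nu_Q^2
\le|\mathcal Q|\,P\big(\norm{Z(u-u')}_\infty\le\delta,\ D\le2r\big)\\
&\le34^nE\big(D^{-n}\ind_{\{D\le2r\}}\big)
\le34^n\sum_{i\ge0}(2^{-i}r)^{-n}(16\cdot2^{-i}r)^{3n/2}.
\end{align*}
The last step applies Lemma 3 on each event $\{2^{-i}r<D\le2^{1-i}r\}$. The right side is at most $2(34\cdot64\sqrt r)^n\le2\cdot100^{-2}$. Thus $P(\norm{\hat u-u}\le r)\le1/49+\sqrt2/100<1/20$.

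A general $\hat u$ can be projected onto the unit ball without increasing its error. Its conditional expectation given $Z$ and the cube containing $Zu$ then converges to it almost surely as $\delta\to0$, by martingale convergence. Fatou's lemma gives the claim with $r_0=r/2$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
It suffices to treat the two terms of \eqref{rate} separately.

\medskip\noindent\emph{The second term.}
Relabel the coordinates so that $1\in J$. Let $u,u'\sim\nu$, $z_t\sim N(0,\mathbf I_{p-1})$, $\eta_t\sim N(0,1)$ and $\varepsilon_t\sim N(0,\sigma^2)$ all be independent. Let $\Pi_t$ be the conditional law of $u$ given $(z_s,z_s^Tu)_{s\le t}$. Let $\kappa$ be the first $t\in\{0,\ldots,n\}$ at which $\Pi_t$ gives mass greater than $1/2$ to an open ball of radius $r_0$, with $\kappa=\infty$ if there is none. Rational centres suffice, so $\kappa$ is a stopping time and a centre can be chosen measurably. This centre is a function of $(z_s,z_s^Tu)_{s\le n}$, and it is within $r_0$ of $u$ with probability at least $P(\kappa\le n)/2$. Lemma 4 gives $P(\kappa\le n)\le1/10$. Define $\Pi_t'$ and $\kappa'$ from $u'$ in the same way.

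Put $\theta=M/(11L)$. We define two data sets by $x_t^\pm=(x_{t1}^\pm,z_t^T)^T$ and $y_t^\pm=(x_t^\pm)^T\beta^\pm+\varepsilon_t$, where
\begin{align*}
\beta^+&=(\theta,\,2\theta u^T)^T,& x_{t1}^+&=z_t^T(u'-u)\ind_{\{t\le\kappa'\}}+\eta_t\ind_{\{t>\kappa'\}},\\
\beta^-&=(-\theta,\,2\theta u'^T)^T,& x_{t1}^-&=z_t^T(u'-u)\ind_{\{t\le\kappa\}}+\eta_t\ind_{\{t>\kappa\}}.
\end{align*}
Conditionally on $u$, the first data set follows \eqref{model} with a fixed coefficient vector, and $u'$ is unobserved randomness in the design. Conditionally on $u'$, the same is true of the second with the roles exchanged. In each case let $\F_t$ be generated by $x_1,\ldots,x_t,\varepsilon_1,\ldots,\varepsilon_{t-1}$. Then A1 holds, and $\norm{\beta^\pm}_1\le\theta(1+10L)\le M$.

We check B1 for the first model with $u$ fixed; the second is symmetric. Up to time $\kappa'$, observing $x_t^+$ is equivalent to observing $(z_t,z_t^Tu')$. By induction, $\{t\le\kappa'\}\in\F_{t-1}$. On this event the conditional law of $u'$ given $\F_{t-1}$ is $\Pi_{t-1}'$, which gives mass at most $1/2$ to every open ball of radius $r_0$. For a unit vector $v=(v_1,v_{-1}^T)^T$ we then have
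\[
v^Tx_t^+=z_t^Tb,\qquad b=v_1(u'-u)+v_{-1}.
\]
If $|v_1|\le1/4$, then $\norm b\ge\sqrt{15}/4-1/2>1/4$. If $|v_1|>1/4$, then $\norm b\ge r_0/4$ unless $u'$ lies in the open ball of radius $r_0$ about $u-v_{-1}/v_1$. Since $z_t$ is independent of $(u',\F_{t-1})$, in both cases
\[
P(|v^Tx_t^+|\ge r_0/8\mid\F_{t-1})\ge\tfrac12P(|N(0,1)|\ge\tfrac12)\ge\tfrac14.
\]
On $\{t>\kappa'\}$, $x_t^+$ is conditionally standard normal. Hence B1 holds for $K\ge K_0:=\max(8/r_0,9)$.

All conditional second moments are at most 4, so B3 holds. Given $u$ and $u'$, the squared norm of the first column is at most a sum of the form $4\chi_n^2+\chi_n^2$, and those of the other columns are $\chi_n^2$. We have $P(\chi_n^2>16n)\le2^{n/2}e^{-4n}$ and $p+1\le e^{2n}$. So B2 holds with probability at least $1-e^{-n}$.

With probability at least $4/5$ we have $\kappa=\kappa'=\infty$. On this event, for every $t\le n$,
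\[
x_t^+=x_t^-,\qquad y_t^+=y_t^-=\theta z_t^T(u+u')+\varepsilon_t.
\]
The estimator then takes the same value on both data sets, while $\beta_1^+-\beta_1^-=2\theta$. For one of the two signs, its error in the first coordinate is at least $\theta$ with probability at least $2/5$. The same is true conditionally on some value of $u$ (for the plus sign) or of $u'$ (for the minus sign). Since $\theta=M\sqrt{\ell/n}/11$, this gives the second term.

\medskip\noindent\emph{The first term.}
This is a standard testing argument. Assume $\sigma>0$, and let the $x_t$ be i.i.d.\ standard normal and independent of the errors. Assumption B is checked as above. Fix $i\le k$, take $i$ disjoint groups of $q=\lfloor m/i\rfloor$ indices in $J$, and put
\[
b=\min\big\{\sigma\sqrt{\log(2q)/(8n)},\ M/i\big\}.
\]
Independently in each group, set one coefficient to $\pm b$, uniformly among the $2q$ choices. Set all other coefficients to zero. Then $\norm\beta_1\le M$, and $b^2\le\sigma^2/4$ because $\log(2p)\le2n$.

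Fix one group and condition on the choices in the others. Let $P_0$ be the law of the data when this group is set to zero. The likelihood ratio of each of its $2q$ choices has $P_0$-second moment
\[
(1-2b^2/\sigma^2)^{-n/2}\le e^{2nb^2/\sigma^2}\le(2q)^{1/4}.
\]
By the Cauchy--Schwarz inequality, any rule identifies the choice with probability at most $\{(2q)^{1/4}/(2q)\}^{1/2}\le2^{-3/8}<4/5$.

In each group, use the rule that takes the choice nearest to $\tilde\beta_J$ in the maximum norm. The expected fraction of wrong groups is at least $1/5$, so with probability at least $1/10$ at least $i/10$ groups are wrong. Each wrong group contains a coordinate with error at least $b/2$. Since $\log(2q)\ge\frac13\log(em/i)$, on this event
\[
\norm{\tilde\beta_J-\beta_J}_{(k)}\ge\frac b2\sqrt{\frac i{10}}\ge c\min\Big\{\sigma\sqrt{\frac{H(i)}n},\ \frac M{\sqrt i}\Big\}.
\]
Some fixed $\beta$ attains at least this probability. Taking the best $i$ completes the proof.
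\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abernethy, J., Bartlett, P. L. and Hazan, E. (2011). Blackwell approachability and no-regret learning are equivalent. \emph{Proc. COLT}.
\item Adamek, R., Smeekes, S. and Wilms, I. (2023). Lasso inference for high-dimensional time series. \emph{J. Econometrics} \textbf{235}.
\item Armstrong, T. B., Koles\'ar, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.
\item Bansal, N. and Spencer, J. H. (2020). On-line balancing of random inputs. \emph{Random Structures Algorithms} \textbf{57}.
\item Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} \textbf{18}.
\item Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{Ann. Statist.} \textbf{41}.
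\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} \textbf{45}.
\item Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. \emph{Mach. Learn.} \textbf{66}.
\item Deshpande, Y., Javanmard, A. and Mehrabi, M. (2023). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. \emph{J. Amer. Statist. Assoc.} \textbf{118}.
\item Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{Proc. ICML}.
\item Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields} \textbf{99}.
\item Garnaev, A. Yu. and Gluskin, E. D. (1984). On widths of the Euclidean ball. \emph{Soviet Math. Dokl.} \textbf{30}.
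\item Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} \textbf{57}.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} \textbf{15}.
\item Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. \emph{Electron. J. Stat.} \textbf{14}.
\item Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Math. USSR Izv.} \textbf{11}.
\item Kaufman, R. (1968). On Hausdorff dimension of projections. \emph{Mathematika} \textbf{15}.
\item Kuchibhotla, A. K., Brown, L. D., Buja, A., George, E. I. and Zhao, L. (2018). Uniform-in-submodel bounds for linear regression in a model free framework. arXiv:1802.05801.
\item Lahiry, S. and Tieplova, D. (2026). Inference in high-dimensional time series regression models. arXiv:2611.39476.
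\item Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory} \textbf{56}.
\item Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} \textbf{62}.
\item Mikusheva, A. and S{\o}lvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.
\item Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} \textbf{57}.
\item Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. \emph{Proc. COLT}.
\item Spencer, J. (1977). Balancing games. \emph{J. Combin. Theory Ser. B} \textbf{23}.
\item Tsang, K. W. and Dai, W. (2020). Selective confidence intervals for martingale regression model. arXiv:2005.08415.
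\item van de Geer, S. (2014). Worst possible sub-directions in high-dimensional models. arXiv:1403.7023.
\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. Ser. B} \textbf{76}.
\end{list}}

\end{document}
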